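\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}

\title{Limits of the efficient multiple adjustment in graphical group sequential test procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kluge and Brannath (2026) proposed a graphical group sequential test that decides on each hypothesis with its current repeated p-value and lets earlier evidence raise the local levels. We study how much further one can go, for normal test statistics and family-wise error control under every stopping rule. If the dependence between endpoints is arbitrary and the graph loses no level, their test contains, up to null sets, every current-evidence strategy that improves on restarting the graph at each stage. If the endpoints are independent, a current-evidence strategy that catches up on unspent level is at least as powerful as even the test that looks back, for every graph, every stage and all non-negative effects. In long hierarchical tests its power can be near one while that of looking back is near zero. For non-negatively equicorrelated endpoints and graphs that lose no level, we find an explicit critical correlation for each stage after the first. Above it, no monotone current-evidence improvement of the restarted graph can reject with a repeated p-value larger than $\alpha$. Below it, this is possible for every hypothesis of Holm's test and for the last hypothesis of a hierarchical test.
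\end{abstract}

\section{Introduction}
The graphical tests of \citet{bretz} control the family-wise error rate (FWER) by passing the level of a rejected hypothesis on to the remaining ones. In the group sequential version of \citet{maurer}, a hypothesis may receive level when some analyses are already over. Its spending function then assigns part of the new level to the past. One can use this part by \emph{looking back}, that is, by working with the sequential p-value \citep{liu}. A hypothesis may then be rejected although its current data are not significant. Or one can insist on the current repeated p-value, and this part of the level is lost.

\citet{kluge} found a strategy between these two, the \emph{efficient multiple adjustment}. It looks back to determine the local levels and then tests each hypothesis with its current repeated p-value. It rejects at least as much as a graph restarted at every stage, and at most as much as the test that looks back. This raises two questions. Can the levels be increased further? And must a test based on current evidence be less powerful than one that looks back?

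Earlier work shows that care is needed. Testing a secondary endpoint at the full level once the primary endpoint is significant can inflate the FWER \citep{hung}. \citet{glimm} and \citet{tamhane} derived valid secondary boundaries, with refinements for trials that end when the primary hypothesis is rejected. Closest to our questions are \citet{xi}, who allocate recycled level from a prespecified stage onwards. They show that letting this stage be the random stage of recycling does not always control the FWER. To our knowledge, it has not been determined when some use of the lost level is possible, or whether it can outperform looking back.

We show that the answers depend on the dependence between the endpoints. Under arbitrary dependence, and for graphs that lose no level, the efficient multiple adjustment already contains every current-evidence improvement of the restarted graph. Under independence, a version of the adaptive idea examined by Xi and Tamhane stochastically dominates the test that looks back, for all graphs and non-negative effects, and the gain in power can be arbitrarily close to one. For equicorrelated endpoints and monotone strategies, an explicit critical correlation decides whether a hypothesis of Holm's test, or the last one of a hierarchical test, can be tested at a repeated level above $\alpha$. It depends only on the number of hypotheses and the analysis times.

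Section~\ref{sec:setup} introduces the notation and the strategies. Sections~\ref{sec:arb}, \ref{sec:ind} and~\ref{sec:cor} treat arbitrary dependence, independence and correlated endpoints. Section~\ref{sec:disc} discusses the results, and the proofs are given in the Appendix.

\section{Graphical group sequential tests and current evidence}\label{sec:setup}
\subsection{Set-up}
We test $H_j:\theta_j\le0$, $j\in I=\{1,\dots,m\}$, $m\ge2$, at overall level $\alpha\in(0,1/2)$. There are $K\ge2$ analyses at information fractions $0<t_1<\dots<t_K=1$. Measuring $\theta_j$ in final standard errors, we observe
\[
Z_{j,k}=B_j(t_k)/\sqrt{t_k},\qquad B_j(t)=\theta_jt+W_j(t),
\]
where each $W_j$ is a standard Brownian motion. The joint law of $W_1,\dots,W_m$ is specified in each section. We omit $j$ when only one endpoint is considered.

Let $a(\gamma,t)$ be a spending function with $a(\gamma,0)=a(0,t)=0$ and $a(\gamma,1)=\gamma$, strictly increasing in $t$ for $\gamma>0$. The critical values $c_k(\gamma)$ are defined by
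\[
\PP_0\bigl(Z_l\ge c_l(\gamma)\text{ for some }l\le k\bigr)=a(\gamma,t_k),\qquad c_k(0)=\infty .
\]
Like \citet{kluge}, we assume that they are continuous and strictly decreasing in $\gamma$; only $\gamma\le\alpha$ will matter. The repeated p-value satisfies $p^r_{j,k}\le\gamma$ exactly when $Z_{j,k}\ge c_k(\gamma)$, and the sequential p-value is $p^s_{j,k}=\min_{l\le k}p^r_{j,l}$. We write $c_k=c_k(\alpha)$.

When the hypotheses in $J\subseteq I$ are not yet rejected, the graph gives $H_j$, $j\in J$, a local level $\alpha_j(J)$. We use only the following two properties \citep{bretz}:
\begin{equation}\label{eq:graph}
\sum_{j\in J}\alpha_j(J)\le\alpha,\qquad \alpha_j(J)\le\alpha_j(J')\quad\text{for } j\in J'\subseteq J .
\end{equation}
The graphical test removes from $J$ any hypothesis whose p-value is at most its local level, until none is left. The result does not depend on the order, and it grows when p-values decrease. We call the graph \emph{exhaustive} if it loses no level, that is, if the sum in \eqref{eq:graph} equals $\alpha$ for all $J\neq\varnothing$. Examples are Holm's test, with $\alpha_j(J)=\alpha/|J|$, and the hierarchical test, which gives $\alpha$ to the smallest index in $J$. The smallest positive local level of the graph is denoted by $\gamma_0$.

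\subsection{Test strategies}
A \emph{strategy} $R$ is a sequence of sets $R_k\subseteq I$, where $R_k$ is a measurable function of the statistics up to stage $k$. It lists the hypotheses that may be rejected at stage $k$. We say that $H_j$ is \emph{rejected by stage $k$} if $j\in R_l$ for some $l\le k$. This is what is reported when the data collection for a hypothesis ends with its rejection.

\begin{definition}\label{def}
A strategy $R$
\begin{itemize}
\item[(a)] is \emph{valid} if, for all $\theta$, the probability that some $R_k$ contains a true hypothesis is at most $\alpha$;
\item[(b)] \emph{uses current evidence} if the event $\{j\in R_k\}$ does not depend on $Z_{j,1},\dots,Z_{j,k-1}$;
\item[(c)] is \emph{monotone} if $j\in R_k$ remains true when the current statistics $Z_{i,k}$, $i\ne j$, are increased.
\end{itemize}
\end{definition}

Property (a) is equivalent to strong FWER control under every rule for stopping the trial. Property (b) still allows the critical value for $H_j$ to depend on the whole history of the other endpoints.

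Let $R^0_k$ be the result of the graphical test applied to $(p^r_{j,k})_j$, the \emph{restarted graph}. Let $R^s_k$ be its result for $(p^s_{j,k})_j$, the test that looks back. The efficient multiple adjustment \citep[Algorithm~2, run at stage $k$]{kluge} is
\[
R^c_k=\bigl\{j\in R^s_k:\ p^r_{j,k}\le\alpha_j\bigl(\{j\}\cup(I\setminus R^s_k)\bigr)\bigr\}.
\]
In a graph with cycles, the past of $H_j$ can raise its own level in $R^c$. To remove this effect, let $j\in R^*_k$ if $H_j$ is rejected by the graphical test applied to $p^r_{j,k}$ and $(p^s_{i,k})_{i\ne j}$. Then $R^*$ uses current evidence, and \eqref{eq:graph} gives
\[
R^0_k\subseteq R^*_k\subseteq R^c_k\subseteq R^s_k .
\]
For the hierarchical test, $R^*=R^c$. All four strategies are valid because $R^s$ is \citep{maurer}. The repeated variant of Maurer and Bretz also rejects a subset of $R^s_k$.

\section{Arbitrary dependence}\label{sec:arb}
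The FWER control in \citet{kluge} rests only on the law of each single endpoint. In this generality their strategy cannot be surpassed.

\begin{theorem}\label{thm:arb}
Let the graph be exhaustive. Let $R$ be valid for every joint law of the Brownian motions $W_1,\dots,W_m$, and let $R_k\supseteq R^0_k$ for all $k$. Outside a Lebesgue null set of data, the following holds for all $k$.
\begin{itemize}
\item[(a)] $R_k\subseteq R^s_k$.
\item[(b)] If $R$ uses current evidence, then $R_k\subseteq R^*_k\subseteq R^c_k$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:arb}. Thus $R^*$ is the largest current-evidence improvement of the restarted graph. The reason is that the dependence can make the level arrive early exactly when a true hypothesis crosses its boundary. Then no level is lost, and any further rejection is an excess.

\section{Independent endpoints}\label{sec:ind}
For independent endpoints, such as those of disjoint populations, the arrival of level says nothing about the data of the receiving hypothesis. The following algorithm therefore leaves past critical values as they were and spends the arrears at the current stage.

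\begin{algo}[Catch-up spending]\label{alg}
Set $J=I$. For $k=1,\dots,K$:
\begin{enumerate}
\item For each $j\in J$, keep $d_{j,1},\dots,d_{j,k-1}$ and determine $d_{j,k}$ from
\[
\PP_0\bigl(Z_l\ge d_{j,l}\text{ for some }l\le k\bigr)=a\bigl(\alpha_j(J),t_k\bigr),
\]
with $d_{j,k}=\infty$ if $\alpha_j(J)=0$.
\item Reject all $H_j$, $j\in J$, with $Z_{j,k}\ge d_{j,k}$ and remove them from $J$. If there was a rejection, return to step 1. Otherwise stage $k$ is finished.
\end{enumerate}
\end{algo}

To write this as a strategy, let $j\in R_k$ if $Z_{j,k}$ reaches the last value of $d_{j,k}$ in the run in which $H_j$ is never removed. That run uses only the other endpoints, and it agrees with the actual run until $H_j$ is rejected. So the strategy uses current evidence, and the first $k$ with $j\in R_k$ is the stage at which Algorithm~\ref{alg} rejects $H_j$.

\begin{theorem}\label{thm:ind}
Let $W_1,\dots,W_m$ be independent.
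\begin{itemize}
\item[(a)] Algorithm~\ref{alg} is valid for every graph.
\item[(b)] For every graph and every $\theta\in[0,\infty)^m$, the outcomes of Algorithm~\ref{alg} and of $R^s$ can be coupled so that, for all $k$, Algorithm~\ref{alg} has rejected all of $R^s_k$ by stage $k$.
\item[(c)] For every design and every $\eta>0$, there are $m$ and a common effect $\theta_1=\dots=\theta_m>0$ such that, in the hierarchical test, Algorithm~\ref{alg} rejects all hypotheses with probability above $1-\eta$, whereas $\PP(m\in R^s_K)<\eta$.
\end{itemize}
\end{theorem}

For the proof see Appendix~\ref{app:ind}. By (b), any set of hypotheses is rejected by any given stage with at least the probability it has under $R^s$, and hence under $R^c$. For independent endpoints there is thus no conflict between power and current evidence. By Theorem~\ref{thm:arb}(a), the bound $\eta$ in (c) applies to \emph{every} improvement of the restarted graph that is valid under arbitrary dependence.

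\begin{example}
Take a hierarchical test with $\alpha=0.025$, $K=2$, $t_1=1/2$ and Pocock's boundary $c_1=c_2=2.178$. Suppose that $H_j$ receives its level at the second stage. Then $R^c$ uses the nominal level $0.0147$ and Algorithm~\ref{alg} uses $0.025$. For $\theta_j=2.8$, the conditional power is about $0.73$ with $R^c$, $0.76$ with $R^s$ and $0.80$ with Algorithm~\ref{alg}.
\end{example}

\section{Correlated endpoints}\label{sec:cor}
Now let $(W_1,\dots,W_m)$ be a multivariate Brownian motion with known common correlation $\rho$. For instance, comparisons with a common control in a balanced trial have $\rho=1/2$. Validity refers to this one value of $\rho$.

\subsection{A critical correlation}
The strategy $R^c$ never rejects $H_j$ at stage $k$ if $p^r_{j,k}>\alpha$, whereas Algorithm~\ref{alg} can. We determine when such rejections are possible. For $2\le k\le K$ put
\[
D_k(\rho)=\frac{\tau}{t_{k-1}}-\frac{\rho^2}{t_k}-\frac{1-\rho^2}{t_1},\qquad \tau=\rho+\frac{1-\rho}{m-1}.
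\]
This function is strictly increasing on $[0,1]$, with $D_k(0)\le0<D_k(1)$. Let $\rho_k\in[0,1)$ be its root. It depends neither on $\alpha$ nor on the spending function.

\begin{theorem}\label{thm:cor}
Let the graph be exhaustive and let $2\le k\le K$.
\begin{itemize}
\item[(a)] Let $\rho_k<\rho<1$. If $R$ is valid and monotone, uses current evidence and contains $R^0$, then $\{j\in R_k,\ p^r_{j,k}>\alpha\}$ is a null set for every $j$.
\item[(b)] Let $0\le\rho<\rho_k$, and let $j$ satisfy $\alpha_j(\{i,j\})<\alpha$ for all $i\ne j$. Then there is an $\varepsilon>0$ such that $R^c$ remains valid if $H_j$ is also rejected at stage $k$ whenever
\begin{equation}\label{eq:extra}
Z_{j,k}\ge c_k-\varepsilon,\qquad Z_{i,k-1}<c_{k-1}\ \text{ and }\ Z_{i,k}\ge c_k(\gamma_0)\quad\text{for all }i\ne j .
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:cor}. The condition on $j$ holds for every hypothesis of Holm's test and for the last hypothesis of a hierarchical test. Adding \eqref{eq:extra} to $R^*$ gives a monotone current-evidence strategy containing $R^0$. Hence the threshold in (a) is sharp for these hypotheses.

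\begin{example}
Let the analyses be equally spaced. For $m=2$ we get $\rho_k=\sqrt{1-(k-1)^{-2}}$, so that $\rho_2=0$, $\rho_3\approx0.87$ and $\rho_4\approx0.94$. Any positive correlation rules out the increase at the second stage, but only a strong one does so later. For $m=4$ we get $\rho_2=2/3$. \citet{kluge} illustrate their strategy with a two-stage hierarchical test of four doses against a control. With balanced groups and a halfway interim analysis, \eqref{eq:extra} improves it uniformly. With two doses, part (a) applies instead.
\end{example}

\subsection{The hierarchical test with two hypotheses}
For a primary and a secondary endpoint we can say exactly when Algorithm~\ref{alg} is valid. We can also show that monotonicity is needed in Theorem~\ref{thm:cor}(a).

\begin{theorem}\label{thm:two}
Consider the hierarchical test with $m=2$ and $\rho\in(-1,1)$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} is valid if and only if $\rho\le0$.
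\item[(b)] There is a valid current-evidence strategy $R\supseteq R^c$, depending on $\rho$, such that
\[
\PP_\theta(H_2\text{ is rejected by stage }k)\ \ge\ \PP_\theta(2\in R^s_k)
\]
for all $k$, all $\theta_1$ and all $\theta_2>0$. The inequality is strict for $k\ge2$.
\end{itemize}
\end{theorem}

The construction is given in Appendix~\ref{app:two}. For $\rho>0$, Theorem~\ref{thm:cor}(a) shows that this strategy is not monotone. A better current result for the primary endpoint can then cost the rejection of the secondary hypothesis.

\section{Summary and Discussion}\label{sec:disc}
For exhaustive graphs and arbitrary dependence, the efficient multiple adjustment reaches the limit of what current evidence can add to the restarted graph. Under independence, catch-up spending goes beyond it and beyond looking back, and needs only standard boundary calculations. Under equicorrelation, the numbers $\rho_k$ mark where monotone strategies lose the option of exceeding the repeated level $\alpha$. Simultaneous confidence bounds that are valid under every stopping rule induce a valid strategy, so Theorems~\ref{thm:arb} and~\ref{thm:cor}(a) also apply to the tests they induce.

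Theorem~\ref{thm:cor} concerns exact error control. The excess in part (a) is found at large effects and may be numerically very small. We have not optimized $\varepsilon$ in part (b), and the case $\rho=\rho_k>0$ is left open. The construction for Theorem~\ref{thm:ind}(c) uses very many hypotheses. It remains to be seen whether Theorem~\ref{thm:two}(b) extends to general graphs, and whether informative confidence bounds can be attached to Algorithm~\ref{alg}.

\appendix
\section{Proof for arbitrary dependence}\label{app:arb}

\begin{lemma}\label{lem:reach}
Let the graph be exhaustive. Suppose that $Z_{i,l}\ge c_l(\gamma_0)$ for all $i\notin J$ and $Z_{j,l}\ge c_l(\alpha_j(J))$ for some $j\in J$. Then $R^0_l\cap J\ne\varnothing$.
\end{lemma}
\begin{proof}
Otherwise $J'=I\setminus R^0_l$ contains $J$. Every $i\in J'\setminus J$ has $\alpha_i(J')=0$, since it would be rejected at any positive local level. Hence $\sum_{i\in J}\alpha_i(J')=\alpha$, and \eqref{eq:graph} forces $\alpha_i(J')=\alpha_i(J)$ for all $i\in J$. But then $H_j$ is rejected, a contradiction.
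\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
(a) Suppose the claim fails. Then there are $k$, $J$ and $j\in J$ such that $\{R^s_k=I\setminus J,\ j\in R_k\}$ has positive measure. On this set $p^s_{i,k}>\alpha_i(J)$ for all $i\in J$. Add the conditions $Z_{i,l}<c_l(\alpha_i(J))$ for $i\in J$ and $l>k$. This gives a set $\Gamma$ of positive measure that is disjoint from all the events
\[
A_i=\{p^s_{i,K}\le\alpha_i(J)\},\qquad i\in J .
\]
Put $\theta_i=0$ for $i\in J$, so that $A_i$ has probability $\alpha_i(J)$. For $i\notin J$, choose $\theta_i>0$ so large that $E_i=\{Z_{i,l}\ge c_l(\gamma_0)\text{ for all }l\}$ has probability at least $1/2$.

Let $P_i$ be the law of endpoint $i$ and let $P$ be the product of these laws. Fix $0<\varepsilon<1/2-\alpha$. The measure $Q_0=\varepsilon P(\,\cdot\cap\Gamma)$ has mass $g\in(0,\varepsilon]$. Subtracting its $i$th marginal from $P_i$ leaves a non-negative measure $\nu_i$ of mass $1-g$. We have $\nu_i(A_i)=\alpha_i(J)$ for $i\in J$ and $\nu_i(E_i)>\alpha$ for $i\notin J$.

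Write each $\nu_i$ as an image of Lebesgue measure on $[0,1-g)$. Since $\sum_{i\in J}\alpha_i(J)=\alpha$, the maps can be chosen so that the preimages of the $A_i$ partition $[0,\alpha)$ and the preimage of each $E_i$ contains $[0,\alpha)$. Let $Q_1$ be the joint image. Then $Q_0+Q_1$ is a probability law with marginals $P_i$.

By Lemma~\ref{lem:reach}, the data corresponding to $[0,\alpha)$ make $R^0$, and hence $R$, reject a true hypothesis at some stage. On $\Gamma$, $R$ rejects the true hypothesis $H_j$. The FWER is therefore at least $\alpha+g$, a contradiction.

(b) The set $\{j\in R_k\setminus R^*_k\}$ does not depend on $Z_{j,1},\dots,Z_{j,k-1}$. If it has positive measure, so does its intersection with $\{Z_{j,l}<c_l\text{ for all }l<k\}$. There, $p^s_{j,k}\le\gamma$ is equivalent to $p^r_{j,k}\le\gamma$ for all $\gamma\le\alpha$. Thus $j\notin R^*_k$ implies $j\notin R^s_k$, contradicting (a).
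\end{proof}

\section{Proof for independent endpoints}\label{app:ind}
The next lemma states the familiar principle that spending later gives more power. Its proof, by alternating convolution and truncation, follows the comparison arguments for inverse first-passage problems \citep{klump}.

\begin{lemma}\label{lem:late}
Let $a_l\le a'_l$, $0\le l\le k$, be non-decreasing sequences with $a_0=a'_0=0$ and $a'_{k-1}<a'_k=a_k<1$. Let $(d_l)$ and $(d'_l)$ be the critical values with these cumulative crossing probabilities under $\theta=0$. Then $d_k\le d'_k$, and for $\theta\ge0$
\[
\PP_\theta(Z_l\ge d_l\text{ for some }l\le k)\ \ge\ \PP_\theta(Z_l\ge d'_l\text{ for some }l\le k).
\]
\end{lemma}
\begin{proof}
Put $F_l(x)=\PP_0(Z_n<d_n\text{ for all }n\le l,\ B(t_l)\le x)$, and define $F'_l$ with $(d'_n)$. Let $\varphi_l$ be the $N(0,t_l-t_{l-1})$ density, where $t_0=0$. Then
\[
F_l=\min\{F_{l-1}*\varphi_l,\ 1-a_l\},\qquad F_0=\mathbf 1_{[0,\infty)},
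\]
and likewise for $F'_l$. By induction $F_l\ge F'_l$. The functions $F_k$ and $F'_k$ have the same maximum, first attained at $d_k\sqrt{t_k}$ and $d'_k\sqrt{t_k}$. Hence $d_k\le d'_k$. The probability of no crossing under $\theta$ is $\int e^{\theta x-\theta^2t_k/2}\,dF_k(x)$. For $\theta\ge0$ the integrand is non-decreasing, so the integral is at most the one for $F'_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
We first replace the data by uniform thresholds, a device also used for cascades in networks \citep{kempe}. Both Algorithm~\ref{alg} and $R^s$ can be run in rounds. A history $h$ lists the stage and the set of unrejected hypotheses at the start of each round so far. Let $(k,J)$ be its last entry. In this round $H_j$, $j\in J$, is rejected if its own data lie in a set $C_j(h)$, namely
\[
\{Z_{j,l}\ge d_{j,l}\text{ for some }l\le k\}\quad\text{for Algorithm~\ref{alg}},\qquad \{p^s_{j,k}\le\alpha_j(J)\}\quad\text{for }R^s .
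\]
In the first set, a crossing at $l<k$ is excluded by $j\in J$. In both cases the sets $C_j$ increase along every history.

Put $\pi_j(h)=\PP_{\theta_j}(C_j(h))$. By independence, the probability of a complete history is a product over $j$. The factor of a rejected hypothesis is the increment of $\pi_j$ in the round of its rejection. The factor of an unrejected one is one minus the last value of $\pi_j$. So the law of the history is unchanged if $C_j(h)$ is replaced by $\{U_j\le\pi_j(h)\}$, where $U_1,\dots,U_m$ are independent and uniform on $(0,1)$. We run both procedures with the same $U_j$.

(a) Let $N$ be the set of true hypotheses. For $j\in N$ we have $\pi_j(h)\le a(\alpha_j(J),t_k)\le\alpha_j(J)$. In the first round with a false rejection, $J\supseteq N$. Thus $U_j\le\alpha_j(N)$ for some $j\in N$, which has probability at most $\alpha$.

(b) Put $\pi^s_j(k,\gamma)=\PP_{\theta_j}(p^s_{j,k}\le\gamma)$, which is non-decreasing in $k$ and $\gamma$. Let $J$ be the set left by Algorithm~\ref{alg} at the end of stage $k$, and let $j\in J$. By stage $l\le k$, $H_j$ has spent at most $a(\alpha_j(J),t_l)$, with equality for $l=k$. Lemma~\ref{lem:late} gives
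\[
U_j>\pi_j(h)\ge\pi^s_j(k,\alpha_j(J)),\qquad j\in J,
\]
the case $\alpha_j(J)=0$ being trivial. Suppose that $R^s$ rejects a member $j$ of $J$ by stage $k$, and take the first round in which this happens. Its set of unrejected hypotheses contains $J$. By \eqref{eq:graph}, $U_j\le\pi^s_j(k,\alpha_j(J))$, a contradiction.

(c) Let $z_\alpha=\Phi^{-1}(1-\alpha)$. Since some level is spent before stage $K$, we can fix $z\in(z_\alpha,c_K)$. Let the common effect $\theta$ tend to infinity, and put $m=\lceil1/\Phi(z-\theta)\rceil$.

The function $b(x)=\PP(Z_l<c_l\text{ for all }l<K\mid Z_K=x)$ is positive, decreasing and free of $\theta$. So each endpoint fails to cross with probability at least $b(c_K)\Phi(c_K-\theta)$, and
\[
\PP(m\in R^s_K)\le\exp\{-m\,b(c_K)\Phi(c_K-\theta)\}\to0 .
\]
In Algorithm~\ref{alg}, a hypothesis that receives its level at stage $K$ is retained with probability $\Phi(z_\alpha-\theta)$. One that receives it earlier is retained with probability at most $\Phi(c_K-\theta)$, because $d_{j,K}\le c_K$ by Lemma~\ref{lem:late}. By the Neyman--Pearson lemma, each hypothesis, given the data of its predecessors, is unrejected after stage $K-1$ with probability at least $\delta=\Phi(z_\alpha-\theta\sqrt{t_{K-1}})$. Hence $H_j$ receives its level before stage $K$ with probability at most $(1-\delta)^{j-1}$. Summing over the first retained hypothesis gives
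\[
\PP(\text{some hypothesis is retained})\le m\,\Phi(z_\alpha-\theta)+\Phi(c_K-\theta)/\delta .
\]
Both terms tend to zero, since $z_\alpha<z$ and $t_{K-1}<1$.
\end{proof}

\section{Proofs for correlated endpoints}
\subsection{The critical correlation}\label{app:cor}

\begin{proof}[Proof of Theorem~\ref{thm:cor}]
Fix $j$. Write $u=t_{k-1}$, $v=t_k$ and $\kappa=\tau-\rho^2u/v>0$. Let $\bar B$ be the average of the $B_i$, $i\neq j$, and put
\[
\xi=\bar B(u)-\rho\,\frac uv\,B_j(v).
\]
Then $\operatorname{var}\xi=u\kappa$, and for $i\ne j$ and $t\le u$,
\begin{equation}\label{eq:cov}
\begin{aligned}
\cov(\xi,B_i(t))&=t\kappa, &\qquad \cov(\xi,B_j(v))&=0,\\
\cov(\xi,B_i(v))&=u(\tau-\rho^2)\le u\kappa, & \cov(\xi,B_j(t))&=\rho t(1-u/v).
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{eq:D}
D_k(\rho)=\frac\kappa u-\frac{1-\rho^2}{t_1}.
\end{equation}
Let $C=\{Z_{j,l}\ge c_l\text{ for some }l\le K\}$. It has probability $\alpha$ if $\theta_j=0$.

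(a) Suppose that $\{j\in R_k,\ Z_{j,k}<c_k\}$ has positive measure. Let $V$ consist of $Z_{j,k}$ and the $Z_{i,l}$ with $i\ne j$, $l<k$. The decision on $H_j$ depends only on $V$ and $(Z_{i,k})_{i\ne j}$, and it is monotone in the latter. So there are a number $M$ and a bounded set $\Gamma$ of positive measure, on which $Z_{j,k}<c_k$, such that $j\in R_k$ whenever $V\in\Gamma$ and $Z_{i,k}\ge M$ for all $i\ne j$.

Take $\theta_j=0$ and $\theta_i=\theta\to\infty$ for $i\ne j$. The FWER equals $\alpha-\Delta_-+\Delta_+$, where
\[
\Delta_-=\PP(C,\ H_j\text{ is never rejected}),\qquad \Delta_+=\PP(C^c,\ H_j\text{ is rejected}).
\]
By Lemma~\ref{lem:reach} with $J=\{j\}$, the event in $\Delta_-$ implies $Z_{j,l}\ge c_l$ and $Z_{i,l}<c_l(\gamma_0)$ for some $l$ and some $i\ne j$. Then $Z_{i,l}-\rho Z_{j,l}$, which is $N(\theta\sqrt{t_l},1-\rho^2)$, lies below a constant. Hence
\begin{equation}\label{eq:minus}
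\Delta_-\le\exp\Bigl\{-\frac{\theta^2t_1}{2(1-\rho^2)}+O(\theta)\Bigr\}.
\end{equation}

To bound $\Delta_+$, note that $\xi$ is a linear function of $V$ and that $\EE_\theta V=(\theta/\kappa)\cov(V,\xi)$ by \eqref{eq:cov}. The likelihood ratio of $V$ with respect to $\theta=0$ is therefore $\exp\{\theta\xi/\kappa-\theta^2u/(2\kappa)\}$. As $\Gamma$ is bounded,
\begin{equation}\label{eq:plus}
\PP_\theta(V\in\Gamma)\ge\exp\Bigl\{-\frac{\theta^2u}{2\kappa}-O(\theta)\Bigr\}.
\end{equation}
Given $V$, any other observation $X$ is normal with fixed variance and mean
\[
\EE_\theta X-\frac\theta\kappa\cov(X,\xi)+O(1),
\]
uniformly on $\Gamma$. By \eqref{eq:cov} and $\rho>0$, this mean tends to $-\infty$ for $X=B_j(t_l)$, $l<k$. For $X=B_i(v)$, $i\ne j$, it is at least $\theta(v-u)+O(1)$. So with conditional probability tending to one, $Z_{j,l}<c_l$ for all $l<k$ and $Z_{i,k}\ge M$ for all $i\neq j$. Since $Z_{j,k}<c_k$ and the increments after $v$ are independent of the past, the conditional probability of no later crossing is bounded away from zero.

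Thus $\Delta_+$ also satisfies the lower bound \eqref{eq:plus}. By \eqref{eq:D}, $\rho>\rho_k$ means $u/\kappa<t_1/(1-\rho^2)$. Comparing with \eqref{eq:minus} gives $\Delta_+>\Delta_-$ for large $\theta$, so $R$ is not valid.

(b) On \eqref{eq:extra}, every $i\ne j$ belongs to $R^0_k$. Indeed, suppose that $J=I\setminus R^0_k$ contains some $i\ne j$. All members of $J\setminus\{j\}$ have local level zero, so $j\in J$ and $\alpha=\alpha_j(J)\le\alpha_j(\{i,j\})$, contrary to the assumption. Hence, unless $H_j$ is the only true hypothesis, every error of the enlarged strategy implies an error of $R^s$.

Let $H_j$ be the only true hypothesis. Its rejection is an increasing event in $(Z_{j,l})_l$, so we may take $\theta_j=0$. Let $i$ attain $\theta=\min_{n\ne j}\theta_n>0$. Fix a finite $c'>c_1$ with $c'\le c_1(\alpha_j(\{n,j\}))$ for all $n\neq j$, and consider
\[
E=\{Z_{i,1}-\rho Z_{j,1}<c_1-\rho c'\}\cap\{c_1\le Z_{j,1}<c',\ Z_{j,l}<c_l\text{ for all }l\ge2\}\subseteq C .
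\]
On $E$ we have $Z_{i,1}<c_1$, so $i\notin R^s_1$. Therefore $R^c$ tests $H_j$ at stage 1 at a level of at most $\alpha_j(\{i,j\})$, and it never rejects $H_j$. The two events defining $E$ are independent. Hence
\[
\PP(E)=b_0\,\Phi\Bigl(b_1-\theta\sqrt{t_1/(1-\rho^2)}\Bigr)
\]
with constants $b_0>0$ and $b_1$.

Let $E'$ be the part of \eqref{eq:extra} on which $Z_{j,k}<c_k$, and let $\varepsilon\le1$. On $E'$, $Z_{j,k}$ lies in an interval of length $\varepsilon$, and $\xi$ lies below a constant not depending on $\varepsilon$. The variable $\xi$ is independent of $Z_{j,k}$ and has mean at least $\theta u$. So, for a constant $b_2$,
\[
\PP(E')\le\varepsilon\,\Phi\bigl(b_2-\theta\sqrt{u/\kappa}\bigr).
\]
Every rejection of $H_j$ lies in $(C\setminus E)\cup E'$, so the FWER is at most $\alpha-\PP(E)+\PP(E')$. For $\rho<\rho_k$ we have $u/\kappa>t_1/(1-\rho^2)$. The ratio of the second $\Phi$-term to the first is then continuous in $\theta\ge0$ and tends to zero, so it is bounded. For small $\varepsilon$ we get $\PP(E')\le\PP(E)$ for all $\theta$.
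\end{proof}

\subsection{Two hypotheses}\label{app:two}
Let $T$ be the first stage $k$ with $Z_{1,k}\ge c_k$, and $T=K+1$ if there is none. In both strategies below, $1\in R_k$ means $Z_{1,k}\ge c_k$, and $2\in R_k$ requires $T\le k$. So the FWER is at most $\alpha$ if $\theta_1\le0$, and only the rejection of $H_2$ under $\theta_2\le0$ has to be controlled.

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Let $d^e_l$, $l\ge e$, be the critical values of $H_2$ when $T=e$. By Lemma~\ref{lem:late}, $d^{e}_l\le c_l$, and $d^{e+1}_l\le d^e_l$ for $l>e$. The strategy is monotone, uses current evidence and contains $R^0$. Also $d^2_2<c_2$, because $\PP_0(Z_2\ge d^2_2)=a(\alpha,t_2)>\PP_0(Z_2\ge c_2)$. Since $\rho_2=0$, Theorem~\ref{thm:cor}(a) shows that it is not valid for $\rho>0$.

Let $\rho\le0$. Rejection of $H_2$ is increasing in $(Z_{2,l})_l$, so take $\theta_2=0$. The events $A_e=\{Z_{2,l}\ge d^e_l\text{ for some }l\ge e\}$, $e\le K$, have probability $\alpha$. With $A_{K+1}=\varnothing$,
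\[
\PP(A_T)=\alpha+\sum_{e=1}^K\EE\bigl[\mathbf 1\{T>e\}(\mathbf 1_{A_{e+1}}-\mathbf 1_{A_e})\bigr].
\]
The last term is non-positive. For $e<K$ put
\[
g(x)=\PP(T>e\mid Z_{2,e}=x),\qquad f(x)=\EE[\mathbf 1_{A_{e+1}}-\mathbf 1_{A_e}\mid Z_{2,e}=x].
\]
By independent increments, the $e$th term equals $\EE[f(Z_{2,e})g(Z_{2,e})]$. The function $g$ is non-decreasing, since $\cov(Z_{1,l},Z_{2,e})\le0$ for all $l$. Further, $f\ge0$ below $d^e_e$, $f\le0$ from $d^e_e$ on, and $\EE f(Z_{2,e})=0$. Thus the term equals $\EE[f(Z_{2,e})\{g(Z_{2,e})-g(d^e_e)\}]\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
We combine the argument of Lemma~\ref{lem:late} with the classical conditioning on a statistic sufficient for the nuisance parameter \citep[Chapter~4]{lehmann}. The processes $X=B_2$ and $Y=(B_1-\rho B_2)/\sqrt{1-\rho^2}$ are independent Brownian motions with drifts $\theta_2$ and $\zeta=(\theta_1-\rho\theta_2)/\sqrt{1-\rho^2}$.

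Fix $e\le K$. For $k\ge e$ define, under $\theta=0$,
\[
F_k(x,y)\,dy=\PP_0\bigl(T=e,\ 2\notin R^s_k,\ X(t_k)\le x,\ Y(t_k)\in dy\bigr).
\]
Define $G^-_k$ and $G_k$ in the same way, replacing $2\notin R^s_k$ by the event that the new strategy has not rejected $H_2$ by stage $k-1$ and by stage $k$, respectively. These functions are continuous in $x$. All relations below are meant for almost every $y$.

We construct the strategy on $\{T=e\}$ recursively. Clearly $G^-_e\ge F_e$. Given $G^-_k\ge F_k$, put
\[
x_k(e,y)=\inf\{x:\ G^-_k(x,y)\ge F_k(\infty,y)\},
\]
and let $2\in R_k$ if $X(t_k)\ge x_k(e,Y(t_k))$. Since $F_k(c_k\sqrt{t_k},y)=F_k(\infty,y)$, we have $x_k(e,y)\le c_k\sqrt{t_k}$. For the exceptional $y$ we use the value $c_k\sqrt{t_k}$. Then
\begin{equation}\label{eq:order}
G_k(x,y)=\min\{G^-_k(x,y),F_k(\infty,y)\}\ge F_k(x,y),\qquad G_k(\infty,y)=F_k(\infty,y).
\end{equation}
If $\varphi$ is the density of the next increment of $(X,Y)$, then $G^-_{k+1}=G_k*\varphi\ge F_k*\varphi\ge F_{k+1}$, and the recursion continues. The decision at stage $k$ depends only on $T$, $Z_{1,k}$ and $Z_{2,k}$. So $R$ uses current evidence, and it contains $R^c$.

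Under a general $\theta$, the probability that $T=e$ and $H_2$ is not rejected by stage $k$ is
\[
\iint\exp\{\theta_2x+\zeta y-(\theta_2^2+\zeta^2)t_k/2\}\,G_k(dx,y)\,dy .
\]
For $R^s$ the same formula holds with $F_k$. By \eqref{eq:order}, the integral for $G_k$ is at most the one for $F_k$ if $\theta_2\ge0$, and at least that one if $\theta_2\le0$. Summing over $e\le k$ gives the power inequality. It also gives validity, since for $\theta_2\le0$ the rejection probability is at most that of $R^s$.

For strictness take $e=k\ge2$. Given $T=k$, $Y(t_k)=y$ and $X(t_k)=x<c_k\sqrt{t_k}$, the probability of an earlier crossing by $H_2$ lies strictly between $0$ and $1$, because $|\rho|<1$. So $F_k(\cdot,y)$ is not a truncation of $G^-_k(\cdot,y)$, and hence differs from $G_k(\cdot,y)$, for a set of $y$ of positive measure. As $e^{\theta_2x}$ is strictly increasing for $\theta_2>0$, the inequality is strict.
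\end{proof}

\end{document}
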